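# A Product Law for Efficient Sparse Recovery from Designed Linear and Random Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of recovering a $k$-sparse signal $x\in\mathbb C^n$ from $m_1$ designed linear measurements $r=Bx$ and $m_2$ random magnitude-only measurements $y=|Cx|$, all noiseless. For Gaussian $C$ and $1\le m_1\le k$, any fixed signal is recovered in polynomial time, with high probability, once $m_1m_2\ge k^2\log^6n$. Conversely, suppose $k+m_2$ is below $\min(k^2/m_1,n)$ by a suitable polylogarithmic factor. Then, for every fixed $B$, estimators of polylogarithmic degree in $C$ fail on a random signal, even with unrestricted dependence on $r$ and $y$.

We also treat Fourier magnitudes of signals with i.i.d. sparse entries of bounded dynamic range, for $k$ between $\operatorname{polylog}n$ and $n/\operatorname{polylog}n$. With high probability, the full set of magnitudes and $(1+k^2/n)\operatorname{polylog}n$ linear measurements give exact recovery in polynomial time. The magnitudes alone give a list of solutions containing the signal, up to global phase, in time $\exp((1+k^2/n)\operatorname{polylog}n)$.

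**Index Terms:** sparse phase retrieval; compressed sensing; crystallographic phase retrieval; low-degree polynomials

## I. Introduction

Suppose that $x\in\mathbb C^n$ has at most $k$ non-zero entries.

When linear measurements

$$r=Bx \tag{1}$$

are available, computation costs little. Already $2k$ consecutive Fourier coefficients can be decoded in polynomial time [1], and $O(k\log n)$ random ones can be decoded by $\ell_1$ minimization [2].

The situation is different for magnitude-only measurements

$$y=|Cx|. \tag{2}$$

Here $4k-2$ generic rows determine $x$ up to global phase [3], and specially designed rows can be decoded efficiently [4]. When $C$ cannot be designed, a quadratic barrier appears. For Gaussian $C$, the known efficient methods for general sparse signals use about $k^2$ rows [5] or about $n$ rows [6], and there is evidence that the quadratic cost is inherent [7], [8]. For Fourier magnitudes, the guarantee of [9] covers random signals with $k\le n^{1/2-\epsilon}$. Beyond $\sqrt n$, experiments on the periodic (crystallographic) problem show running times that grow exponentially in $k^2/n$ [10]. We know of no algorithm proved to attain that rate.

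Motivated by motion in magnetic resonance imaging, Akçakaya and Tarokh [11] combined $m_1$ measurements of type (1) with $m_2$ of type (2). They showed that generic rows determine every $k$-sparse signal (up to global phase when $Bx=0$) if

$$\max(2m_1,1)+m_2\ge 4k-1. \tag{3}$$

In this condition one linear measurement replaces two magnitudes. It comes with no efficient algorithm, and so leaves open what a linear measurement is worth to a decoder with limited time.

In this paper we answer that question, up to logarithmic factors and within the low-degree model of computation, when $B$ may be designed and $C$ is Gaussian. For $m_1\le k$ and $m_2\ll n$, the sum in (3) is replaced by a product:

$$m_1m_2\approx k^2 .$$

For example, $\sqrt k$ linear measurements lower the number of magnitudes from about $k^2$ to about $k^{3/2}$. The converse holds for every fixed $B$, with $r$ known to infinite precision. The product also suffices for random Fourier magnitudes of i.i.d. sparse signals with bounded dynamic range, once $m_1$ is at least polylogarithmic. For these signals we obtain the running time observed in [10], up to logarithmic factors in the exponent.

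Several ingredients are known. Completing a structure from a fragment by the statistic (5) below is the $\alpha$-synthesis of crystallography [12]. Starting from one coordinate appears in [13], and enumerating small supports appears in subexponential algorithms for sparse PCA [14]. Our last step is PhaseMax [15], [16] or its sparse version [17]. The converse uses the low-degree estimation framework of [18]. The closest earlier trade-off that we know is in semi-supervised classification [19], where order $k\log n$ labeled samples reduce the number of unlabeled samples needed.

Section II states the results, and Section III proves them.

## II. Main Results

Write $L=\log n$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in the other parameters. We use exact arithmetic and, as is customary, count solving a second-order cone program as a polynomial-time step. A Gaussian matrix has i.i.d. standard complex Gaussian entries unless it is called real.

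### Theorem 1

*Let $C$ be Gaussian, $1\le m_1\le k$, and $m_1m_2\ge k^2L^6$. There are a random $B\in\mathbb C^{m_1\times n}$, independent of $C$, and a polynomial-time algorithm that recovers any fixed $k$-sparse $x\in\mathbb C^n$ exactly w.h.p. If time $n^{O(m_1)}\operatorname{poly}(m_2)$ is allowed, one linear measurement suffices in place of $m_1$.*

The next result concerns the magnitudes of $\hat x(h)=\sum_{j\in\mathbb Z_n}x_je^{-2\pi \mathrm ihj/n}$.

### Theorem 2

*Fix $\kappa\ge1$. Let the entries of $x\in\mathbb C^n$ be i.i.d., non-zero with probability $k/n$, and of modulus in $[1,\kappa]$ when non-zero. Let $y_i=|\hat x(h_i)|$ at $m_2\le n$ independent, uniformly random non-zero frequencies. Suppose that*

$$\ell:=\lceil(1+k^2/m_2)L^{14}\rceil\le k .$$

*Then there are algorithms that w.h.p. do the following.*

*(a) Recover $x$ exactly in polynomial time, from $y$ and $4\ell+1$ non-adaptive linear measurements.*

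*(b) Recover $x$ exactly in time $n^{O(\ell)}$, from $y$ and one linear measurement.*

*(c) From $y$ alone, in time $n^{O(\ell)}$, output a list of $2k$-sparse vectors with magnitudes $y$ that contains $x$ up to global phase.*

If all magnitudes are known, we can sample $m_2=n$ of them. For $k=n^{a}$ with $1/2<a<1$, part (a) then uses $n^{2a-1+o(1)}\ll k$ linear measurements, and part (c) takes time $\exp(n^{2a-1+o(1)})$.

For the converse we give the estimator more than $(r,y)$. It also receives $b\ge0$ bits of advice, which may be any function of $x$, and $m_0\ge0$ further linear measurements $r'=B'x$ with $B'$ Gaussian. A *degree-$D$ estimator* is a $\mathbb C^n$-valued polynomial of degree at most $D$ in the real and imaginary parts of $B'$ and $C$. Its coefficients may be arbitrary measurable functions of $r$, $r'$, $y$ and the advice.

### Theorem 3

*There is an absolute constant $\delta>0$ such that the following holds for large $n$. Let $x$ have a uniformly random support of size $k$, with i.i.d. $N(0,1)$ values on it. Let $B'$ and $C$ be Gaussian, with $x,B',C$ independent. Let $B\in\mathbb C^{m_1\times n}$ be any fixed matrix, and let $m_1,D\ge1$. If*

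$$k+m_2\le\frac{\delta}{D^4L^5}\min\Big(\frac{k^2}{m_1+b},\,n\Big),\qquad m_0\le\frac{\delta k}{DL}, \tag{4}$$

*then every degree-$D$ estimator $G$ satisfies*

$$\mathbb E\,\min_{\varphi}\frac{\|G-e^{\mathrm i\varphi}x\|^2}{\|x\|^2}\ge1-O(L^{-3}).$$

The estimator $G=0$ has error $1$, so these estimators learn essentially nothing. Since $O(n)$ Gaussian magnitudes suffice without sparsity [6], both terms of the minimum in (4) are matched by polynomial-time algorithms, up to logarithmic factors, when $b=0$ and $D$ is polylogarithmic.

The advice models a search over $2^b$ guesses. Thus a designed linear measurement is worth about as much as one guessed bit, as the two parts of Theorem 1 suggest. The bound on $m_0$ shows that design matters: almost $k$ Gaussian linear rows leave the threshold where it was.

Theorem 3 does not cover all efficient algorithms, and lattice methods are known to beat low-degree bounds in some noiseless problems [20]. We prove no converse for Fourier magnitudes.

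## III. Proofs of the Main Results

### A. Notation

Let $S$ be the support of $x$, let $c_i^*$ be the rows of $C$, and let $\operatorname{avg}$ denote the mean over $i\le m_2$. The restriction of $w$ to a set $I$ is $w_I$. Constants in $\lesssim$ and $O(\cdot)$ are absolute, except that in Section III-D they may depend on $\kappa$.

We use the Bernstein, Hoeffding, matrix Bernstein, symmetrization and contraction inequalities [21], and the following three facts.

**(T1)** [22] Let $f$ be a polynomial of degree at most $D$ in a standard real Gaussian vector, with values in a Euclidean space. Then $\|f\|_{L^q}\le(q-1)^{D/2}\|f\|_{L^2}$ for $q\ge2$, and $\mathbb E|f|^2=\sum_s|\mathbb E\nabla^sf|^2/s!$. In particular, $\|\nabla f\|_{L^2}\le\sqrt D\|f\|_{L^2}$.

**(T2)** [23, Sec. 5.2] Let $H$ have at most $n$ rows and $n$ columns, and keep each row and each column independently with probability $p$. The resulting submatrix $H'$ satisfies $\mathbb E\|H'\|^2\lesssim pL\|H\|^2+L^2\max_{j,l}|H_{jl}|^2$.

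**(T3)** [24] Let $S$ contain each element of $\mathbb Z_n$ independently with probability $k/n$. Then w.h.p. $\sum_{h\in E}|\hat w(h)|^2\le2k\|w\|^2$ for all $w$ supported on $S$ and all $E\subset\mathbb Z_n$ with $|E|\le k/L^5$. This is the upper restricted isometry bound, transposed.

### B. The Algorithm

Given $\ell\le k$, let $\Omega$ contain each index independently with probability $\ell/k$. The linear measurements are $4\ell$ consecutive Fourier coefficients of $x_\Omega$ and one Gaussian measurement $g^*x$.

**1) Anchors—**Prony's method returns $x_\Omega$ whenever it is $2\ell$-sparse [1]. The anchors are this vector and the $n$ coordinate vectors.

The *exhaustive version* omits the $4\ell$ masked measurements. Its anchors are the $n^{O(s)}$ points of an $n^{-10}$-net of the unit $s$-sparse vectors, with $s=m_1$ for Theorem 1 and $s=2\ell$ for Theorem 2. Steps 2 and 3 are run for each anchor $u$.

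**2) Initial estimate—**Compute

$$v=\operatorname{avg}\,(y_i^2-\nu)\,c_ic_i^*u,\qquad \nu=\operatorname{avg}y_i^2 . \tag{5}$$

In the Gaussian case keep the $k$ largest entries of $v$. In the Fourier case keep those of modulus at least $\|v\|_\infty/(2\kappa)$. Normalize the result to a unit vector $x_0$.

**3) Convex program—**Solve

$$\max_z\ \operatorname{Re}x_0^*z-\lambda\|z\|_1\quad\text{s.t.}\quad|Cz|\le y. \tag{6}$$

In the Gaussian case $\lambda=1/(10\sqrt k)$. In the Fourier case $\lambda=0$, and $z$ is confined to the support of $x_0$. If the program returns a $2k$-sparse maximizer with $|Cz|=y$, add it to a list.

**4) Selection—**The list is finite and independent of $g$. Almost surely, a member $z$ has $|g^*z|=|g^*x|$ only if it equals $x$ up to phase, and $g^*x$ then fixes the phase.

It therefore suffices to find one anchor for which (6) returns $x$ up to phase. Assume $x\ne0$. Scale and rotate $x$ so that $\|x\|=1$ and $x_0^*x>0$, and put $\epsilon=\|x_0-x\|$.

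Let $z$ be feasible, with objective value at least that of $x$. Multiply $z$ by a phase to obtain $x+w$ with $\tau:=x^*w$ real and $\tau\ge-1$. Then $\operatorname{Re}x_0^*z\le|x_0^*(x+w)|\le(x_0^*x)(1+\tau)+\epsilon\|w\|$. Comparing objective values, and then expanding the constraints, gives

$$(x_0^*x)\tau+\epsilon\|w\|\ge\lambda\big(\|w\|_1-2\|w_S\|_1\big), \tag{7}$$

$$\psi_i(w):=\operatorname{Re}\big(\overline{c_i^*x}\;c_i^*w\big)\le0\quad\text{for all }i. \tag{8}$$

Both conditions are positively homogeneous in $w$. If no admissible unit vector $w$ with real $\tau$ satisfies them, then $x$ is the unique maximizer.

### C. Proof of Theorem 1

Take $\|x\|=1$ and $\ell=\lfloor(m_1-1)/4\rfloor$.

**1) A good anchor—**We claim that w.h.p. some anchor, after normalization, has $|x^*u|^2\ge m_1/(kL)$. If $\|x\|_\infty^2\ge m_1/(kL)$, a coordinate vector works.

Otherwise $m_1>L$, because $\|x\|_\infty^2\ge1/k$. So $\ell\to\infty$, and $x_\Omega$ is $2\ell$-sparse w.h.p. The variable $\|x_\Omega\|^2$ has mean $\ell/k$ and variance at most $(\ell/k)\|x\|_\infty^2\lesssim(\ell/k)^2/L$. Hence it is at least $\ell/(2k)$ w.h.p., and $x_\Omega$ works.

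In the exhaustive version, use the net point nearest to the normalized restriction of $x$ to its $m_1$ largest entries. In every case $u$ is independent of $C$.

**2) The initial estimate—**We have $\mathbb E(y_i^2-1)c_ic_i^*=xx^*$. The number $\nu$ and the entries of $\operatorname{avg}(y_i^2-1)c_ic_i^*u$ and $\operatorname{avg}c_ic_i^*u$ are Gaussian polynomials of degree at most four, with variance $O(1/m_2)$. By (T1) with $q=L$ and a union bound, w.h.p.

$$\|v-(x^*u)x\|_\infty\lesssim L^2/\sqrt{m_2}.$$

Keeping the $k$ largest entries at most doubles this error and confines it to $2k$ entries. Therefore $\epsilon\lesssim kL^{5/2}/\sqrt{m_1m_2}\le L^{-1/2}$.

**3) Exactness—**By (7), a unit vector $w$ to be excluded satisfies $\|w\|_1\le13\sqrt k$ and $\tau\in[-1/2,1]$. Let $\mathcal K$ be the set of such vectors, and let $\omega_i$ be the phase of $c_i^*x$.

The variable $\chi_i(w)=\operatorname{Re}(\bar\omega_ic_i^*w)$ is the sum of $\tau|c_i^*x|$ and an independent $N(0,(1-\tau^2)/2)$ variable. The mean of its positive part is therefore bounded below by a positive constant on $\mathcal K$. By symmetrization and contraction, with independent random signs $\varepsilon_i$,

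$$\mathbb E\sup_{w\in\mathcal K}\big|\operatorname{avg}\chi_i(w)_+-\mathbb E\chi_1(w)_+\big|\lesssim\sqrt k\;\mathbb E\|\operatorname{avg}\varepsilon_i\omega_ic_i\|_\infty\lesssim\sqrt{kL/m_2}.$$

This is $o(1)$, since $m_2\ge kL^6$. So w.h.p. every $w\in\mathcal K$ has $\chi_i(w)>0$ for some $i$, which violates (8). ∎

### D. Proof of Theorem 2

For $k\gg\sqrt n$, a typical difference is shared by about $k^2/n$ pairs of support points, so individual pairs cannot be read from the autocorrelation. We show instead that these collisions cancel after centering.

**1) Preliminary bounds—**Put $p=k/n$ and $\Delta=L(1+k/\sqrt n)$. The hypothesis gives $k\ge L^{14}$ and $p\le k/m_2\le L^{-14}$.

Let $u=x_\Omega$, $\xi=x-\mathbb Ex$ and $\eta=u-\mathbb Eu$. The pairs $(x_j,u_j)$ are i.i.d., so centering changes only the zero frequency. With $d_j=p+\mathbf 1_{j\in S}$, we have $|\xi_j|,|\eta_j|\le\kappa d_j$.

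Each Bernstein bound below fails with probability at most $n^{-20}$. The quantities bounded are always $O(n^3)$, so the bounds also hold in mean square. Bernstein's inequality gives $|S|\in[k/2,2k]$, $|S\cap\Omega|\in[\ell/2,2\ell]$ and, for any fixed set $I$,

$$\|\widehat{\xi_I}\|_\infty\lesssim\sqrt{kL},\qquad\|\hat\eta\|_\infty\lesssim\sqrt{\ell L}. \tag{9}$$

Also $\|x-\xi\|^2\lesssim pk$, so $\|\xi\|^2=(1+o(1))\|x\|^2$, and both are of order $k$.

Next consider a set of pairs $a\ne a'$ in which each index occurs $O(1)$ times. Let $f_{aa'}$ depend only on the sites $a$ and $a'$, with $|f_{aa'}|\lesssim d_ad_{a'}$. Split the pairs into $O(1)$ matchings. Within a matching the terms are independent and bounded, with total variance $O(np^2)$. Hence

$$\Big|\sum f_{aa'}-\mathbb E\sum f_{aa'}\Big|\lesssim\Delta. \tag{10}$$

We decouple longer sums by the standard device of a random partition. Assign each index independently and uniformly to one of three classes $I_1,I_2,I_3$. Write $\xi^+=\xi$ and $\xi^-=\bar\xi$, and set

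$$\phi^\pm(t)=\sum_{\substack{a\ne a'\in I_3\\ a\pm a'=t}}\xi_a\xi^\pm_{a'} .$$

For each fixed partition, (10) and (9) give

$$\|\phi^\pm\|_\infty\lesssim\Delta,\qquad\|\widehat{\phi^\pm}\|_\infty\le\|\widehat{\xi_{I_3}}\|_\infty^2+\|\xi\|^2\lesssim kL. \tag{11}$$

**2) The initial estimate—**Apply Hoeffding's inequality over the frequencies, using (9). Replacing $\nu$ by $\|\xi\|^2$, and the sample mean in (5) by the mean of the centered transforms over all of $\mathbb Z_n$, yields w.h.p.

$$v_j=\sum_{\substack{a\ne a'\\ a-a'+l=j}}\xi_a\bar\xi_{a'}\eta_l+O\big(kL^2\sqrt{\ell/m_2}\big)\quad\text{for all }j.$$

The sum has three parts.

- The terms with $l=a'$ have $a=j$. They contribute $\xi_j\,\xi^*\eta+O(1)=\|u\|^2x_j+O(p\ell+1)$.
- The terms with $l=a$ have $a'=2a-j$ and mean zero. They contribute $O(\Delta)$, by (10).
- The terms with three distinct indices sum to $27$ times the average, over partitions, of $\sum_{l\in I_1}\eta_l\phi^-(j-l)$.

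For a fixed partition, $\eta_{I_1}$ is independent of $\phi^-$. Bernstein's inequality and (11) bound the last expression by $O(\Delta\sqrt{\ell L})$ for all $j$. By Jensen's and Markov's inequalities, the third part is w.h.p. at most $\Delta L\sqrt\ell$ for all $j$.

Since $\|u\|^2\ge\ell/2$ and $m_2\le n$, we conclude that

$$\big\|v/\|u\|^2-x\big\|_\infty\lesssim p+L^2\sqrt{(1+k^2/m_2)/\ell}\lesssim L^{-5}.$$

Thus $x_0$ has support exactly $S$, and $\epsilon\lesssim L^{-5}$. The same holds for the net point nearest to $u/\|u\|$, because $v$ is linear in $u$ and a perturbation of size $n^{-10}$ changes each entry by $O(n^{-8})$. In the exhaustive version, $\Omega$ is used only in this analysis.

**3) Conditioning on the support—**For $j,l\in S$, define

$$M^\pm_{jl}=\sum_{a\pm a'=j\pm l}\xi_a\xi^\pm_{a'} .$$

We claim that w.h.p., in operator norm on $\mathbb C^S$,

$$M^-=\|x\|^2I+xx^*+o(k),\qquad M^+=2xx^T+o(k). \tag{12}$$

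On the diagonal, $M^-_{jj}=\|\xi\|^2$, and $M^+_{jj}=O(\Delta)$ by (10). Off the diagonal, we sort the terms by the number of distinct indices among $j,l,a,a'$.

*Two indices.* These terms give $\xi_S\xi_S^*$ and $2\xi_S\xi_S^T$. The only corrections are on the diagonal and, for even $n$, at $j-l=n/2$. They have norm $O(1)$.

*Three indices.* The third index $t$ satisfies $2t=j+l$, $t=2l-j$ or $t=2j-l$. For fixed $j$, each of $l$ and $t$ determines the other up to $O(1)$ choices, and the term is $O(d_ld_t)$. By (10), every absolute row sum is $O(np^2+\Delta)=o(k)$. The same holds for columns, so Schur's test bounds the norm by $o(k)$.

*Four indices.* This part is $81$ times the average, over partitions, of the matrix $(\phi^\pm(j\pm l))$ restricted to rows in $S\cap I_1$ and columns in $S\cap I_2$. For a fixed partition, the row set, the column set and $\phi^\pm$ are independent. The unrestricted matrix has norm $\|\widehat{\phi^\pm}\|_\infty$. By (T2) and (11), the restricted matrix has mean square norm $O(pL^3k^2+L^2\Delta^2)=o(k^2)$. Jensen's and Markov's inequalities complete the proof of (12).

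For $w$ supported on $S$,

$$\frac1n\sum_h\Big(\operatorname{Re}\overline{\hat\xi(h)}\,\hat w(h)\Big)^2=\tfrac12w^*M^-w+\tfrac12\operatorname{Re}\,w^*M^+\bar w .$$

By (12), this is at least $(\frac12-o(1))\|x\|^2\|w\|^2$ whenever $x^*w$ is real.

**4) Exactness—**Now rescale so that $\|x\|=1$. Then $|c_i^*x|^2\lesssim L$, and $\|(c_i)_S\|^2\le2k$. Apply the matrix Bernstein inequality to $\operatorname{avg}(c_i)_S(c_i)_S^*$ and to the real quadratic form $\operatorname{avg}\psi_i(w)^2$. Omitting the zero frequency changes their means by $O(pL)$, and the sampling errors are $O(\sqrt{kL^2/m_2})=O(L^{-6})$. So w.h.p., for all unit $w$ supported on $S$ with real $\tau$,

$$\operatorname{avg}\psi_i(w)=\tau+O(L^{-6}),\qquad\operatorname{avg}\psi_i(w)^2\ge\tfrac12-o(1). \tag{13}$$

Suppose such a $w$ satisfies (7) and (8). Then $\tau\ge-2\epsilon$, and so $\rho:=\operatorname{avg}|\psi_i|=-\operatorname{avg}\psi_i\lesssim L^{-5}$.

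Let $E=\{i:|\psi_i|>L^8\rho\}$, so that $|E|\le m_2/L^8$. The indices outside $E$ contribute at most $L^8\rho^2=o(1)$ to $\operatorname{avg}\psi_i^2$. W.h.p. no frequency is drawn more than $O(L)$ times. Splitting the frequencies that occur in $E$ into sets of size at most $k/L^5$ and applying (T3) gives

$$\frac1{m_2}\sum_{i\in E}\psi_i^2\lesssim\frac{L^2\,(k+L^5|E|)}{m_2}=o(1).$$

This contradicts (13). Hence the list contains $x$ up to phase, which proves (c). The selection step gives (a) and (b). ∎

### E. A Comparison Lemma

The proof of Theorem 3 compares the magnitudes with one noisy observation of the whole signal. In this subsection everything is real. For a random tensor $\Phi$, let $|\Phi|$ be its Euclidean norm and $\|\Phi\|_2=(\mathbb E|\Phi|^2)^{1/2}$. We write $x\cdot\Phi$ for the contraction of $x$ with one specified index of $\Phi$.

**Lemma 1.** *Let $x\in\mathbb R^n$ be a random unit vector. Let $z\in\mathbb R^m$ consist of independent groups of coordinates, each of norm at most $R$, where $R\ge1$. Let $g\in\mathbb R^n$ and $W\in\mathbb R^{m\times n}$ be standard Gaussian, with $x,z,g,W$ independent, and put $A=zx^T+W(I-xx^T)$. Suppose that, for some $\alpha,\gamma_0>0$,*

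$$\|x\cdot H(x+\alpha g)\|_2\le\gamma_0\|H(x+\alpha g)\|_2 \tag{14}$$

*for every tensor-valued polynomial $H$ of degree at most $D$. Put $\gamma=2\gamma_0+2D\alpha$, and suppose that*

$$\gamma R^2D(1+\alpha\sqrt m)+\alpha\sqrt D\,|\mathbb Ez|\le1/200. \tag{15}$$

*Then $\|x\cdot G(A)\|_2\le3\gamma\|G(A)\|_2$ for every tensor-valued polynomial $G$ of degree at most $D$.*

**Proof—**Let $\beta=1/(6\gamma\sqrt D)$. By (15), $\beta\ge2R$. For tensor-valued polynomials $\Phi(x,z)$ of degree at most $D$ in each argument, define

$$N(\Phi)=\max_{s,t\ge0}\ \alpha^s\beta^t\,\|\partial_x^s\partial_z^t\Phi\|_2 .$$

Here the derivatives are the full tensors of partial derivatives.

**1) Contraction with $x$—**Fix $z$, and let $H(\xi)=\mathbb E\,\Phi(\xi+\mathrm i\alpha g',z)$, where $g'$ is a fresh standard Gaussian vector. Averaging a holomorphic polynomial over the circular Gaussian $g+\mathrm ig'$ gives its value at zero. Hence $\mathbb E_gH(x+\alpha g)=\Phi(x,z)$ identically in $x$. By Jensen's inequality, (14) and (T1),

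$$\|x\cdot\Phi\|_2^2\le\gamma_0^2\sum_s\frac{\alpha^{2s}}{s!}\|\partial_x^s\Phi\|_2^2\le e\gamma_0^2N(\Phi)^2 .$$

By the product rule, $\partial_x^s(x\cdot\Phi)$ is $x\cdot\partial_x^s\Phi$ plus $s$ rearrangements of $\partial_x^{s-1}\Phi$, and it vanishes for $s>D+1$. Applying the last bound to each derivative of $\Phi$ gives

$$N(x\cdot\Phi)\le\gamma N(\Phi). \tag{16}$$

**2) Contraction with $z$—**Write $z\cdot\Phi=\sum_i\Psi_i$, where $\Psi_i=z_{(i)}\cdot\Phi_i$ belongs to the $i$th group. Let $E_i$ average over that group.

Each component in the orthogonal (Hoeffding) decomposition of $\Psi_i$ involves at most $D+1$ groups, and $1-E_i$ retains only the components involving group $i$. Cauchy–Schwarz within each component gives

$$\Big\|\sum_i(1-E_i)\Psi_i\Big\|_2^2\le(D+1)\sum_i\|\Psi_i\|_2^2\le2DR^2\|\Phi\|_2^2 .$$

To bound $E_i\Psi_i$, replace $z_{(i)}$ by an independent copy and expand $\Phi_i$ about $z$:

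$$|E_i\Psi_i|\le|\mathbb Ez_{(i)}|\,|\Phi_i|+R\sum_{t\ge1}\frac{(2R)^t}{t!}|\partial_z^t\Phi_i| .$$

Sum over the at most $m$ groups by Cauchy–Schwarz, and use $e^{2R/\beta}-1\le4R/\beta$. This gives

$$\|z\cdot\Phi\|_2\le\big(R\sqrt{2D}+|\mathbb Ez|+4R^2\sqrt m/\beta\big)N(\Phi).$$

The product rule adds at most $2D\beta N(\Phi)$ when we pass to $N(z\cdot\Phi)$. Also $|\operatorname{div}_z\Phi|\le\sqrt m\,|\partial_z\Phi|$. Therefore

$$N(z\cdot\Phi-\operatorname{div}_z\Phi)\le\mu N(\Phi),\qquad\mu=3D\beta+|\mathbb Ez|+5R^2\sqrt m/\beta. \tag{17}$$

By (15) and $D\alpha\le\gamma/2$, both $\alpha\mu$ and $\beta\gamma$ are at most $1/(2\sqrt D)$.

**3) A recursion—**With a fresh standard Gaussian vector $\zeta\in\mathbb R^m$, define the polynomials

$$F_s(x,z)=\mathbb E_{W,\zeta}\,(\nabla^sG)\big(W+(z+\mathrm i\zeta)x^T\big).$$

For unit $x$, the vector $Wx+\mathrm i\zeta$ is circular Gaussian and independent of $W(I-xx^T)$. Hence $F_s=\mathbb E[\nabla^sG(A)\mid x,z]$. Differentiation, and Gaussian integration by parts in $\zeta$, give

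$$\partial_zF_s=x\cdot F_{s+1},\qquad\partial_xF_s=z\cdot F_{s+1}-\operatorname{div}_zF_{s+1}.$$

The first identity contracts the column index of the last derivative, and the second contracts its row index. Put $N_s=N(F_s)$, so that $N_{D+1}=0$. By (16) and (17),

$$N_s=\max\{\|F_s\|_2,\ \alpha N(\partial_xF_s),\ \beta N(\partial_zF_s)\}\le\max\Big\{\|F_s\|_2,\ \frac{N_{s+1}}{2\sqrt D}\Big\}.$$

Let $\Pi_s$ project each of the $s$ column indices onto $x^\perp$, and put $a_s=\|\Pi_sF_s\|_2$. Applying (T1) in $W$ gives $\sum_sa_s^2/s!=\|G(A)\|_2^2$.

The projection $I-\Pi_s$ is at most the sum of the $s$ single-index projections onto $x$. So (16) gives $\|F_s\|_2\le a_s+\sqrt s\,\gamma N_s\le a_s+N_s/2$. It follows that

$$N_s^2\le4a_s^2+\frac{N_{s+1}^2}{4D},\qquad\text{and hence}\qquad\sum_s\frac{N_s^2}{s!}\le\frac{16}3\|G(A)\|_2^2 .$$

Finally, apply (T1) to $x\cdot G(A)$, and then (16):

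$$\|x\cdot G(A)\|_2^2\le\sum_s\frac{\|x\cdot F_s\|_2^2}{s!}\le\frac{16}3\gamma^2\|G(A)\|_2^2 .\qquad∎$$

### F. Proof of Theorem 3

We verify (14) for the law of the signal given the linear measurements. The key point is that each exact linear measurement improves the chance of guessing the support by a factor of at most $n^{O(1)}$, whatever $B$ is.

Put $\theta=(m_1+b)/k+k/n$ and $K=30DL$. For small $\delta$, condition (4) implies

$$\theta\,(1+m_2/k)\le\frac{2\delta}{D^4L^5},\qquad k\ge\max(8K,\,2m_1+3),\qquad m_2\le n. \tag{18}$$

Generate $S$ by choosing $k$ disjoint random blocks of size $M=\lfloor n/k\rfloor$ and then one uniform index in each block. We condition on the blocks throughout.

Let $\mathcal E$ be the event that $k/2\le\|x\|^2\le2k$ and $\|x\|_\infty^2\le K$. It fails with probability at most $2e^{-k/16}+2ke^{-K/2}$. Introduce the auxiliary observation $\xi=x/\sqrt L+g$, with $g$ an independent standard real Gaussian vector.

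**1) Guessing from $\xi$ alone—**Given $\xi$, the blocks are independent. The likelihood ratio of an occupied to an empty coordinate is at most $e^{\xi_j^2/(2L)}$. So the best guess of the occupied index of one block succeeds with probability

$$q\le\frac1M\,\mathbb E\max_{j\le M}e^{g_j^2/(2L)}\le\frac1M\big(M\,\mathbb Ee^{g_1^2/4}\big)^{2/L}\le\frac{e^2}M .$$

Consequently, any randomized guess $S'$ that is based on $\xi$ and has one index per block satisfies

$$\mathbb E\,e^{|S\cap S'|}\le(1+2q)^k\le e^{30k^2/n}. \tag{19}$$

**2) The information in $r$—**Regard $B$ as a real matrix with $2m_1$ rows. Among its columns indexed by $S$, choose a basis of their span with maximal volume. Let $T=T(S)$ be its index set, so $|T|\le2m_1$.

By Cramer's rule $B_S=B_TE$, where $E$ has entries in $[-1,1]$ and contains an identity submatrix. Define

$$\sigma=\big(T,\ Ex_S,\ \|x\|^2,\ \text{advice}\big).$$

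This determines $r=B_TEx_S$.

Given $(S,\xi)$, the vector $x_S$ is Gaussian with covariance $s^2I$, where $s^2=L/(L+1)\ge1/2$. Since $EE^T\succeq I$, the density of $Ex_S$ is at most $1$. Given also $Ex_S$, at least three Gaussian dimensions remain. So $\|x\|^2$ has an independent summand distributed as $s^2\chi_2^2$, and its density is at most $1$ too.

On $\mathcal E$, the entries of $Ex_S$ lie in $[-2k,2k]$. Let $Q$ be counting measure on the sets $T$ with $|T|\le 2m_1$ and on the advice strings, combined with Lebesgue measure on $[-2k,2k]^{|T|}\times[0,2k]$. We have shown that

$$\mathbb P(\mathcal E,\ \sigma\in\cdot\mid S,\xi)\le Q(\cdot). \tag{20}$$

The measure $Q$ does not depend on $(S,\xi)$. Its total mass is $\Lambda\le2^b\,2k\,(1+4kn)^{2m_1}\le2^bn^{6m_1}$.

Let $x'$, with support $S'$, be a conditionally independent sample from the law of $x$ given $(\sigma,\xi)$. For each fixed value of $\sigma$, the rule that produces $S'$ is a guess based on $\xi$. Integrating against $Q$, and using (19) and (20), gives

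$$\mathbb P(\mathcal E,\ |S\cap S'|\ge J)\le\Lambda e^{30k^2/n-J}=e^{-K},\qquad J:=30k^2/n+\log\Lambda+K .$$

Write $x^\circ=x/\|x\|$ and $x'^\circ=x'/\|x'\|$. The vector $x'$ has the same marginal law as $x$, so it violates the bounds in $\mathcal E$ with the same small probability. Therefore, except with probability $n^{-13D}$,

$$|\langle x^\circ,x'^\circ\rangle|\le\eta:=2KJ/k,\qquad\text{where }\ \eta\lesssim D^2L^2\theta. \tag{21}$$

**3) Verification of (14)—**Let $\pi(\sigma,\xi)$ be the conditional probability that (21) fails. Bounding the operator norm by the Frobenius norm gives

$$\big\|\mathbb E[x^\circ x^{\circ T}\mid\sigma,\xi]\big\|\le\mathbb E[\langle x^\circ,x'^\circ\rangle^2\mid\sigma,\xi]^{1/2}\le\eta+\sqrt{\pi(\sigma,\xi)} .$$

With probability $1-O(1/n)$, the value of $\sigma$ satisfies $\mathbb E[\pi\mid\sigma]\le n^{-8D}$ and $k/2\le\|x\|^2\le2k$. Condition on such a value, and put $\alpha=\sqrt L/\|x\|$. Then $\alpha\xi=x^\circ+\alpha g$, and $g$ is still standard Gaussian and independent of $x^\circ$. For a polynomial $H$ of degree at most $D$ in $\alpha\xi$, Cauchy–Schwarz gives

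$$\|x^\circ\cdot H\|_2^2\le\eta\|H\|_2^2+n^{-4D}(\mathbb E|H|^4)^{1/2}.$$

Changing $x^\circ$ to another unit vector amounts to shifting $g$ by a vector of length at most $2/\alpha$. By Taylor's formula and (T1), such a shift changes the $L^2(g)$ norm of $H$ by a factor of at most $(1+2\sqrt D/\alpha)^D$. Hypercontractivity in $g$ now gives

$$(\mathbb E|H|^4)^{1/2}\le3^D(1+2\sqrt D/\alpha)^{2D}\|H\|_2^2\le n^{3D}\|H\|_2^2 .$$

Since $n^{-D}\le\eta$, condition (14) holds for $x^\circ$ with $\gamma_0^2=2\eta$. As $\alpha^2\le2L/k$, we have $\gamma^2\lesssim D^2L^2\theta$.

**4) Conclusion—**Stack the real and imaginary parts of $\sqrt2B'$ and $\sqrt2C$ into a real Gaussian matrix $A$ with $m=2(m_0+m_2)$ rows. The vector $z=Ax^\circ$ is standard Gaussian and independent of $x$. Given $(x,z)$, the matrix $A$ has the law specified in Lemma 1.

Now condition also on $r'$ and $y$. Since $\sigma$ includes $\|x\|$, this fixes the coordinates of $z$ that belong to $B'$ and makes the remaining pairs independent and uniform on circles. It does not change the law of $x^\circ$, which stays independent of $z$.

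With probability $1-O(1/n)$, the conditional law of $z$ has $R^2\lesssim L$ and $|\mathbb Ez|^2\lesssim m_0+L$. The square of the left side of (15) is then at most a constant times

$$D^4L^5\,\theta\,(1+m_2/k)+DL(m_0+L)/k .$$

By (4) and (18), this is $O(\delta)$. So Lemma 1 applies if $\delta$ is small enough.

Under this conditioning, $\tilde G=G/\|x\|$ is a fixed polynomial in $A$ with values in $\mathbb C^n=\mathbb R^n\otimes\mathbb R^2$. Its conditional error is

$$1+\|\tilde G\|_2^2-2\,\mathbb E|x^\circ\cdot\tilde G|\ \ge\ 1+\|\tilde G\|_2^2-6\gamma\|\tilde G\|_2\ \ge\ 1-9\gamma^2 .$$

By (18), $\gamma^2=O(L^{-3})$. The excluded values of $(\sigma,r',y)$ have probability $O(1/n)$, and averaging completes the proof. ∎
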